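# A Short Proof of the Conformance Guarantees for Data-Driven Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lützow, Kochenderfer, and Althoff identify the uncertainty sets of a nonlinear model by a linear program and establish two guarantees. First, if the additive model uncertainties contain the negated linearization errors, the identified model is reachset-, trace-, or simulation-conformant on the measured test cases. Second, the probability of conformance on a new test case obeys a mean bound and a binomial confidence bound. The second guarantee also assumes i.i.d. test cases, a cost independent of them, and a program that is almost surely feasible, uniquely solvable in the scaling factors, and non-degenerate. We prove both guarantees from first principles and without non-degeneracy. We thicken each constraint by a random amount, so that no more constraints are active than there are variables. The coverage of the thickened program, multiplied by an explicit random factor of at most one, then has exactly the law of a uniform order statistic. No result of scenario theory and no Helly-type theorem is used.

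## I. Introduction

A property verified on a model says something about a real system only if the model can reproduce what the system does. The ConfID framework of Lützow, Kochenderfer, and Althoff [1] achieves this by fitting $d$ scaling factors of the model's uncertainty sets to $N$ measured test cases. Its main results are that the fitted model is conformant on these test cases [1, Thm. 3] and, with quantified probability, on a new one [1, Thm. 4].

Most of the difficulty lies in the second result, which rests on the scenario bound of Campi and Garatti [2]. That bound is easy when the optimizer always depends on exactly $d$ constraints. The work in existing proofs goes into showing that it depends on at most $d$, and into treating programs in which it depends on fewer or in which several sets of constraints determine it.

This paper gives a short argument for all three points. After each constraint is thickened by a random radius, a dimension count shows that at most $d$ constraints are active. If fewer are active, we multiply the coverage by one power of a uniform variable for each missing constraint. One symmetry computation gives all moments of the product, and they are those of the $d$-th largest of $N$ uniform variables. We then let the radii tend to zero.

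Our contributions are:

1. We prove the two bounds of [1, Thm. 4] for i.i.d. test cases under error compensation, assuming a data-independent cost, almost sure feasibility, and unique optimal scaling factors (Theorem 2). The non-degeneracy assumption of [1] is not needed.
2. We include a complete elementary proof of the underlying scenario bound, for i.i.d. closed convex constraints with almost surely nonempty finite intersections and a unique optimizer (Proposition 1).
3. We obtain [1, Thm. 3], under its error compensation hypothesis, from one induction that serves all three conformance relations (Theorem 1).

Section II discusses earlier proofs, and Section III fixes the setting. Sections IV and V treat measured and unseen test cases, respectively, and Section VI compares the arguments. All proofs are in the Appendix.

## II. Related Work

### A. Conformant Identification

The models, the linear program, and the two theorems considered here are due to [1]. So is the idea of cancelling the linearization error with the additive model uncertainty. There, conformance is derived through explicit formulas for reachable sets and trace sets. The coverage bounds are then obtained by citing a bound on the number of support constraints [3] and the scenario bounds as stated in [4].

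We apply the same cancellation one time step at a time, which makes the set formulas unnecessary, and we prove the probabilistic part instead of citing it.

### B. Scenario Bounds for Non-Degenerate Programs

Campi and Garatti [2] found the exact law of the coverage for programs with exactly $d$ support constraints by solving a moment problem. A non-degenerate program with fewer support constraints can be reduced to this case by adding constraints to its basis in a prescribed order. Gärtner and Welzl [5] did this for finite populations, and Calafiore [6] for random convex programs. Another route uses duality for a generalized moment problem [7].

The shortest treatment we know is Calafiore's recent one [8]. It computes the moments of the coverage separately for each support size [8, Thm. 4.1]. It then constructs a second decision rule whose support is padded with randomly marked samples [8, Cor. 4.6].

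The symmetry computation in our Lemma 3 is that of [8, Thm. 4.1], applied to active constraints. We differ in replacing the padded rule by a scalar factor, whose form is suggested by the classical product representation of uniform order statistics [9].

### C. Scenario Bounds for Degenerate Programs

It is known that the scenario bound does not require non-degeneracy. For feasible sets with nonempty interior, [2] introduces an auxiliary solution concept, translates the constraints at random ("heating"), and passes to a limit ("cooling"). According to [10, Sec. 1.2], Zhang and Yang removed the interior assumption. We know their work only through that report, so our comparison does not cover its proof.

The plan of perturbing at random and taking a limit is taken from [2]. We thicken the constraints instead of translating them. This keeps the original optimizer feasible and lets active constraints take the place of support constraints.

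## III. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $\#\mathcal I$ for the size of a finite set. Absolute values and inequalities of vectors are componentwise. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean.

As is customary in scenario theory, the events under consideration are taken to be measurable. For the linear program below, the sets and optimizers we construct depend semialgebraically on finitely many random coefficients, so they raise no further measurability issue.

### B. Models and Test Cases

A *test case* of length $K$ consists of a nominal initial state $\bar x_0$ and nominal inputs $\bar u_0,\dots,\bar u_{K-1}$.

**Definition 1 (Model [1, Def. 9]).** Let $F=(f,g)$ be twice continuously differentiable. The *traces* of the model $S_{\mathrm M}$ for a test case are the sequences $z_k=(x_{k+1},y_k)$, $k=0,\dots,K-1$, with

$$
z_k=F(x_k,u_k)+e_k,\qquad e_k\in\mathcal E_k, \tag{1}
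$$

whose initial state and inputs are *admissible*, meaning that

$$
\begin{aligned}
x_0&=\bar x_0+G_{\mathrm x}\beta_{\mathrm x}, & |\beta_{\mathrm x}|&\le\alpha_{\mathrm x},\\
u_k&=\bar u_k+G_{\mathrm u}\beta_{\mathrm u,k}, & |\beta_{\mathrm u,k}|&\le\alpha_{\mathrm u}.
\end{aligned} \tag{2}
$$

The matrices $G_{\mathrm x}$ and $G_{\mathrm u}$ are fixed and have $\nu_{\mathrm x}$ and $\nu_{\mathrm u}$ columns. The sets $\mathcal E_k$ may depend on the test case and on the scaling factors $\alpha=(\alpha_{\mathrm x},\alpha_{\mathrm u})\ge0$.

For simulation conformance, $\alpha_{\mathrm x}=0$ is fixed and omitted from $\alpha$. The number $d\ge1$ of scaling factors is thus $\nu_{\mathrm u}$ for simulation conformance and $\nu_{\mathrm x}+\nu_{\mathrm u}$ otherwise.

### C. Conformance Relations

A *measured test case* $m$ is a test case together with the outputs $y_k^{\mathrm T}$ recorded on the target system $S_{\mathrm T}$. For simulation conformance, it also includes the recorded states $x_k^{\mathrm T}$.

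A *check* consists of a test case, some coordinates of its trace, and required values for these coordinates. Each relation $\mathsf R$ assigns to $m$ the checks in Table I.

**Table I. Checks of a measured test case $m$.**

| $\mathsf R$ | Checks | Test case | Requirement |
|---|---|---|---|
| reach | one for each $k$ | that of $m$ | $y_k=y_k^{\mathrm T}$ |
| trace | one | that of $m$ | $y_k=y_k^{\mathrm T}$ for all $k$ |
| sim | one for each $k$ | length one, initial state $x_k^{\mathrm T}$, input $\bar u_k$ | $z_0=(x_{k+1}^{\mathrm T},y_k^{\mathrm T})$ |

**Definition 2 (Data-driven conformance).** We write $S_{\mathrm T}\preceq_{\mathsf R(m)}S_{\mathrm M}$ if each check of $m$ is met by some trace of $S_{\mathrm M}$. For a list $\mathcal M$ of measured test cases, $S_{\mathrm T}\preceq_{\mathsf R(\mathcal M)}S_{\mathrm M}$ means that this holds for every $m\in\mathcal M$.

The three rows of Table I give exactly [1, Defs. 10–12].

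### D. Problem Statement

Given $\mathsf R$ and a list $\mathcal M$ of $N\ge1$ measured test cases, the scaling factors are chosen by the linear program of Section IV. We must show that the resulting model is conformant on $\mathcal M$, and bound from below the probability that it is conformant on a new test case.

## IV. Identification Framework

### A. Linearization with Error Compensation

The reference trajectory of a test case is defined by $(\bar x_{k+1},\bar y_k)=F(\bar x_k,\bar u_k)$. Let $L_k$ be the first-order Taylor polynomial of $F$ at $(\bar x_k,\bar u_k)$. A *linearized trace* is a solution of

$$
z_k=L_k(x_k,u_k) \tag{3}
$$

with admissible initial state and inputs.

**Assumption 1 (Error compensation).** For every test case and every time $k$,

$$
L_k(x,u)-F(x,u)\in\mathcal E_k
$$

whenever $S_{\mathrm M}$ can reach the state $x$ at time $k$ and $u$ is an admissible input at time $k$.

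This is the hypothesis of [1] that $\mathcal E_k$ contains the negative of an enclosure of the attainable linearization errors. It is not circular, because the states reachable at time $k$ depend only on the earlier sets $\mathcal E_0,\dots,\mathcal E_{k-1}$.

**Lemma 1 (Trace inclusion).** *Under Assumption 1, every linearized trace is a trace of $S_{\mathrm M}$.*

The proof is in Appendix A.

### B. Linear Optimization

A linearized trace is an affine function of the vector $\beta$ in (2), with coefficients that do not depend on $\alpha$. Hence a check $c$ is met by a linearized trace exactly when some $\beta_c$ satisfies

$$
|\beta_c|\le H_c\alpha,\qquad M_c\beta_c=b_c. \tag{4}
$$

Here the zero-one matrix $H_c$ expresses the bounds in (2). The matrix $M_c$ is the linear part of the checked coordinates, and $b_c$ is their required value minus their reference value. For a cost vector $\gamma\in\mathbb R^d$, the identification program is

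$$
\min_{\alpha\ge0,\ (\beta_c)}\ \gamma^\top\alpha
\quad\text{subject to (4) for every check $c$ of every } m\in\mathcal M. \tag{5}
$$

**Remark 1 (Agreement with [1]).** The propagation matrices of [1] are, by their defining recursion, the derivatives of $z_k$ in (3) with respect to $x_0$ and the inputs. Stacking (4) over the checks of $m$ therefore gives the constraints in [1, Table II]. For a reachset check at time $k$, that table omits the later inputs, which do not affect $y_k$. The particular vector $\gamma$ of [1], computed from separate evaluation test cases, is one allowed choice.

**Theorem 1 (Conformant identification).** *Let $\mathsf R\in\{\mathrm{reach},\mathrm{trace},\mathrm{sim}\}$ and let Assumption 1 hold. Every feasible $\alpha$ of (5), and in particular every optimal one, yields $S_{\mathrm T}\preceq_{\mathsf R(\mathcal M)}S_{\mathrm M}$.*

The proof is in Appendix B.

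> **Example 1 (Two sensors).** Take $K=1$, $y=u\in\mathbb R^2$, $G_{\mathrm u}=\mathbf I$, $\nu_{\mathrm x}=0$, $\gamma=(1,1)$, and $\mathsf R=\mathrm{trace}$. A test case with residual $b=y_0^{\mathrm T}-\bar u_0$ imposes $\alpha\ge|b|$, so the optimizer is the componentwise maximum of the absolute residuals. Suppose that $N\ge2$ and that $b$ takes some nonzero value with positive probability, as happens with quantized data. All $N$ residuals may then equal this value. Deleting one test case leaves the optimizer unchanged, while deleting all of them changes it. The program is thus degenerate with positive probability, which [1, Assumption 2] excludes and Theorem 2 below allows.

## V. Generalization Guarantees

### A. The Identification Problem as a Random Convex Program

Let $\mathcal A^{(m)}$ be the set of all $\alpha\ge0$ for which (4) is solvable for every check of $m$.

**Lemma 2 (Constraint sets).** *Each $\mathcal A^{(m)}$ is closed and convex, and finitely many nonempty sets of this form always have a common point. A vector $\alpha$ is optimal in (5) exactly when it minimizes $\gamma^\top\alpha$ over $\bigcap_{m\in\mathcal M}\mathcal A^{(m)}$.*

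The proof is in Appendix C.

### B. The Scenario Bound

Throughout this subsection, $1\le d\le N$, the cost $J:\mathbb R^d\to\mathbb R$ is convex, and $\mathcal C,\mathcal C_1,\mathcal C_2,\dots$ are i.i.d. random closed convex subsets of $\mathbb R^d$ whose finite intersections are almost surely nonempty. We put $p(\alpha)=\mathbb P\{\alpha\in\mathcal C\}$ and let $Y$ be the $d$-th largest of $N$ independent uniform variables on $[0,1]$.

Let $V,V_1,V_2,\dots$ and $W_0,\dots,W_{d-1}$ be uniform on $[0,1]$, independent of each other and of the sets. For $\delta>0$ and $n\ge N$, let $a_n$ solve the *thickened program*

$$
\min_{\alpha\in\mathbb R^d}\ J(\alpha)+\delta\|\alpha\|^2
\quad\text{subject to}\quad \operatorname{dist}(\alpha,\mathcal C_i)\le\delta V_i,\quad i\in[n]. \tag{6}
$$

Its feasible set is nonempty, closed, and convex, and its cost is strictly convex and coercive. So $a_n$ exists and is unique. Define the active set and the coverage by

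$$
\begin{aligned}
\mathcal I_n&=\{i\in[n]:\operatorname{dist}(a_n,\mathcal C_i)=\delta V_i\},\\
q_\delta&=\mathbb P\{\operatorname{dist}(a_N,\mathcal C)<\delta V\mid(\mathcal C_i,V_i)_{i\in[N]}\}.
\end{aligned}
$$

The next lemma is the core of the argument. Empty products equal one.

**Lemma 3 (Exact law).** *For every $\delta>0$, almost surely $\#\mathcal I_N\le d$, and*

$$
Z=q_\delta\prod_{j=\#\mathcal I_N}^{d-1}W_j^{1/(N-j)} \tag{7}
$$

*has the same law as $Y$.*

The proof is in Appendix D.

> **Example 2 (The factor at work).** In Example 1, let $N\ge2$ and let the two components of $|b|$ be independent with continuous distributions. The effect of the factor in (7) can then be seen without thickening. The coverage has $\ell$-th moment $N^2/(N+\ell)^2$. Independently of the coverage, only one constraint is active with probability $1/N$, and two are active otherwise [8, Sec. 5.3]. Multiplying by $W_1^{1/(N-1)}$ in the first case gives the moments
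> $$\frac{N^2}{(N+\ell)^2}\Bigl(\frac{N-1}{N}+\frac1N\cdot\frac{N-1}{N-1+\ell}\Bigr)=\frac{N(N-1)}{(N+\ell)(N+\ell-1)}.$$
> These are the moments of the second largest of $N$ uniform variables.

Since $q_\delta\ge Z$, it remains only to remove the thickening.

**Lemma 4 (Vanishing thickening).** *If $J$ almost surely has a unique minimizer $\alpha^*$ on $\mathcal C_1\cap\dots\cap\mathcal C_N$, then $\limsup_{\delta\downarrow0}q_\delta\le p(\alpha^*)$ almost surely.*

The proof is in Appendix E.

**Proposition 1 (Scenario bound).** *In the setting of this subsection and under the hypothesis of Lemma 4,*

$$
\mathbb P\{p(\alpha^*)\ge1-\epsilon\}\ge\mathbb P\{Y\ge1-\epsilon\}\qquad\text{for all }\epsilon\in(0,1).
$$

The proof is in Appendix F.

### C. Coverage Bounds

**Assumption 2 (Sampling).** The $N$ measured test cases in $\mathcal M$ and a new measured test case $\tilde m$ are i.i.d. The cost vector $\gamma$ is fixed. If it is drawn independently of these test cases, as in [1], we condition on it.

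**Assumption 3 (Solvability).** Almost surely, (5) is feasible and has a unique optimal $\alpha^*$.

These are [1, Assumptions 1 and 2] with non-degeneracy removed. Uniqueness is required only for $\alpha$, and only at the sample size $N$.

**Theorem 2 (Conformance guarantees).** *Let $\mathsf R\in\{\mathrm{reach},\mathrm{trace},\mathrm{sim}\}$, let Assumptions 1–3 hold, and let $S_{\mathrm M}$ be the model with scaling factors $\alpha^*$. Its coverage $\eta=\mathbb P\{S_{\mathrm T}\preceq_{\mathsf R(\tilde m)}S_{\mathrm M}\mid\mathcal M\}$ satisfies*

$$
\mathbb E\,\eta\ge1-\frac d{N+1} \tag{8}
$$

*and, for every $\epsilon\in(0,1)$,*

$$
\mathbb P\{\eta\ge1-\epsilon\}\ge1-\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}. \tag{9}
$$

*Here $d=\nu_{\mathrm x}+\nu_{\mathrm u}$ for $\mathsf R\in\{\mathrm{reach},\mathrm{trace}\}$, and $d=\nu_{\mathrm u}$ for $\mathsf R=\mathrm{sim}$.*

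The proof is in Appendix G.

**Remark 2 (Ties).** If (5) almost surely has an optimizer but not necessarily a unique one, Theorem 2 holds for the optimal $\alpha$ of least norm. This is shown in Appendix H.

## VI. Comparison

Table II compares our argument with the original proof of the scenario bound and with the shortest later proof we know. All three use the uniqueness of a law with given moments.

**Table II. Ingredients of three proofs of the scenario bound.**

| Task | Campi and Garatti [2] | Calafiore [8] | This paper |
|---|---|---|---|
| At most $d$ decisive constraints | Helly-type theorem [3] | Hypothesis, supplied by [3] for convex programs | $d$ variables cannot match $d+1$ random radii |
| Fewer than $d$ decisive constraints | Auxiliary solution concept | Padded decision rule, shown to satisfy the boundary axioms | The factor in (7) |
| Degenerate programs | Random translation and a limit, with nonempty interior | Not covered | Random thickening and a limit |

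Relative to [8], we add one compactness argument, Lemma 4. In exchange we drop the Helly-type theorem, the verification of the boundary axioms for support constraints, and the padded rule. We also cover degenerate programs.

## VII. Conclusion

Under error compensation, conformance on the measured data follows from a single induction. With i.i.d. data, a data-independent cost, and an almost surely unique optimizer, the coverage bounds follow from a dimension count, one moment computation, and a limit.

The bounds are those of [1], and we do not improve their numerical values. As in [1], they concern the data-driven relations of Definition 2 under the distribution from which the data were drawn. How to compute tight enclosures for Assumption 1 is a separate question that we do not address.

## Appendix: Proofs

### A. Proof of Lemma 1

Fix a linearized trace. Its initial state is admissible for $S_{\mathrm M}$. Suppose that $S_{\mathrm M}$ has reproduced the trace up to the state $x_k$. Then $x_k$ is reachable at time $k$, so Assumption 1 allows the choice $e_k=L_k(x_k,u_k)-F(x_k,u_k)$. With this choice, (1) becomes (3), and $S_{\mathrm M}$ reproduces $z_k=(x_{k+1},y_k)$. Induction on $k$ finishes the proof. ∎

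### B. Proof of Theorem 1

For each check $c$, the vector $\beta_c$ in (4) defines a linearized trace that meets $c$. By Lemma 1, this is a trace of $S_{\mathrm M}$. ∎

### C. Proof of Lemma 2

The constraints (4) are jointly convex in $(\alpha,\beta_c)$, so $\mathcal A^{(m)}$ is convex. If a sequence in $\mathcal A^{(m)}$ converges, the corresponding vectors $\beta_c$ are bounded by (4). They have a convergent subsequence, whose limit solves (4) for the limiting $\alpha$. Thus $\mathcal A^{(m)}$ is closed.

Increasing $\alpha$ preserves (4). Given finitely many nonempty sets $\mathcal A^{(m)}$, the componentwise maximum of one point from each therefore lies in all of them.

The last claim holds because each $\beta_c$ occurs in only one check and does not occur in the cost. ∎

### D. Proof of Lemma 3

*Step 1: at most $d$ constraints are active.* Condition on the sets and fix $d+1$ distinct indices. The map sending $\alpha$ to its distances from the corresponding $d+1$ sets is Lipschitz from $\mathbb R^d$ to $\mathbb R^{d+1}$, so its image has Lebesgue measure zero. Indeed, a unit cube splits into $h^d$ cubes of side $1/h$, and each of these has an image of volume $O(h^{-d-1})$.

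The vector of the $d+1$ radii $\delta V_i$ has a density, so it almost surely avoids this image. The $d+1$ constraints are then not simultaneously active at any point. There are countably many choices of indices, so almost surely $\#\mathcal I_n\le d$ for all $n\ge N$.

*Step 2: adding constraints.* Fix an integer $\ell\ge1$ and put $n=N+\ell$. We claim that

$$
\mathcal I_n\subseteq[N]\iff\operatorname{dist}(a_N,\mathcal C_i)<\delta V_i\ \text{ for all }N<i\le n, \tag{10}
$$

and that $\mathcal I_n=\mathcal I_N$ when these conditions hold.

If the right side holds, $a_N$ is feasible for the program with $n$ constraints, so $a_n=a_N$. If the left side holds, the last $\ell$ constraints hold strictly at $a_n$, and hence in a neighborhood of $a_n$. Then $a_n$ is a local minimizer of the program with $N$ constraints, and convexity gives $a_n=a_N$ again. In either case, the equality $a_n=a_N$ yields the other side of (10) and $\mathcal I_n=\mathcal I_N$.

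By independence, the right side of (10) has conditional probability $q_\delta^\ell$ given $(\mathcal C_i,V_i)_{i\in[N]}$.

*Step 3: moments.* For $0\le s\le d$, put

$$
r_s=\frac{\binom Ns}{\binom ns}=\prod_{j=0}^{s-1}\frac{N-j}{N-j+\ell}>0 .
$$

The pairs $(\mathcal C_i,V_i)$ are i.i.d. and enter (6) symmetrically. Given $\#\mathcal I_n=s$, the set $\mathcal I_n$ is therefore a uniformly distributed $s$-element subset of $[n]$. It lies in $[N]$ with probability $r_s$.

Moreover, $\mathbb E\,W_j^{\ell/(N-j)}=(N-j)/(N-j+\ell)$. Integrating out the $W_j$, then using Step 2, and then conditioning on $\#\mathcal I_n$, we obtain

$$
\mathbb E\,Z^\ell
=r_d\,\mathbb E\,\frac{q_\delta^\ell}{r_{\#\mathcal I_N}}
=r_d\,\mathbb E\,\frac{\mathbf 1\{\mathcal I_n\subseteq[N]\}}{r_{\#\mathcal I_n}}
=r_d .
$$

On the other hand, $\mathbb E\,Y^\ell$ is the probability that $\ell$ further uniform variables all fall below $Y$. This happens exactly when the $d$ largest of the $n$ variables are among the first $N$, so

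$$
\mathbb E\,Y^\ell=r_d. \tag{11}
$$

Thus $Z$ and $Y$ take values in $[0,1]$ and have the same moments. By the Weierstrass approximation theorem, they have the same law. ∎

### E. Proof of Lemma 4

Fix an outcome for which $\alpha^*$ is unique, and write $a^\delta$ for $a_N$. We first show that $a^\delta\to\alpha^*$ as $\delta\downarrow0$.

Otherwise, there is $\theta>0$ with $\|a^\delta-\alpha^*\|\ge\theta$ along a sequence $\delta\downarrow0$. Let $w^\delta$ be the point at distance $\theta$ from $\alpha^*$ on the segment from $\alpha^*$ to $a^\delta$. Both endpoints are feasible for (6) with $n=N$, and $a^\delta$ is optimal. Convexity therefore gives

$$
\operatorname{dist}(w^\delta,\mathcal C_i)\le\delta\quad(i\in[N]),\qquad J(w^\delta)\le J(\alpha^*)+\delta\|\alpha^*\|^2 .
$$

The points $w^\delta$ lie on a compact sphere. Since $J$ is continuous and the $\mathcal C_i$ are closed, any accumulation point is a minimizer of $J$ on $\mathcal C_1\cap\dots\cap\mathcal C_N$. It has distance $\theta$ from $\alpha^*$, which contradicts uniqueness.

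Now the triangle inequality gives

$$
q_\delta\le\mathbb P\{\operatorname{dist}(\alpha^*,\mathcal C)\le\delta+\|a^\delta-\alpha^*\|\}, \tag{12}
$$

where the probability is over $\mathcal C$ alone. The threshold tends to zero and $\mathcal C$ is closed, so the right side tends to $p(\alpha^*)$. ∎

### F. Proof of Proposition 1

Let $\delta$ run through $1,\frac12,\frac13,\dots$. By Lemma 3 and $q_\delta\ge Z$, each event $\{q_\delta\ge1-\epsilon\}$ has probability at least $\mathbb P\{Y\ge1-\epsilon\}$. By Fatou's lemma, so does the event that infinitely many of them occur. On that event, Lemma 4 gives $p(\alpha^*)\ge1-\epsilon$ almost surely. ∎

### G. Proof of Theorem 2

If $N<d$, the right sides of (8) and (9) are nonpositive, so assume $N\ge d$.

Let $\mathcal C_1,\dots,\mathcal C_N$ be the sets $\mathcal A^{(m)}$, $m\in\mathcal M$, and let $\mathcal C=\mathcal A^{(\tilde m)}$. Extend them to an i.i.d. sequence, as Assumption 2 permits, and put $J(\alpha)=\gamma^\top\alpha$. By Assumption 3, each of these sets is almost surely nonempty. Lemma 2 and Assumption 3 then supply all hypotheses of Proposition 1.

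Theorem 1, applied to the single test case $\tilde m$, shows that $\alpha^*\in\mathcal C$ implies $S_{\mathrm T}\preceq_{\mathsf R(\tilde m)}S_{\mathrm M}$. Hence $\eta\ge p(\alpha^*)$, and

$$
\mathbb P\{\eta\ge1-\epsilon\}\ge\mathbb P\{Y\ge1-\epsilon\}.
$$

The event $Y\ge1-\epsilon$ says that at least $d$ of $N$ uniform variables lie in $[1-\epsilon,1]$. Its probability is the right side of (9).

Integrating over $\epsilon\in(0,1)$ gives $\mathbb E\,\eta\ge\mathbb E\,Y$. By (11) with $\ell=1$, this is at least $\binom Nd/\binom{N+1}d=1-d/(N+1)$, which proves (8). ∎

### H. Proof of Remark 2

Use the sets of Appendix G, and let $\alpha^\circ$ be the optimal vector of least norm. For $t>0$, the cost $\gamma^\top\alpha+t\|\alpha\|^2$ has a unique minimizer $\alpha_t$ on $\mathcal C_1\cap\dots\cap\mathcal C_N$, and Proposition 1 applies to it.

Comparing $\alpha_t$ with $\alpha^\circ$ gives $\|\alpha_t\|\le\|\alpha^\circ\|$ and $\gamma^\top\alpha_t\le\gamma^\top\alpha^\circ+t\|\alpha^\circ\|^2$. Hence $\alpha_t\to\alpha^\circ$ as $t\downarrow0$. As in (12), $\limsup_{t\downarrow0}p(\alpha_t)\le p(\alpha^\circ)$. The arguments of Appendices F and G now give (8) and (9) for $\alpha^\circ$. ∎
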